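# The Maximal-Slope Parameter Choice for $L^1$-Fitting of Smooth Images: Sharp Asymptotics and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kärkkäinen, Kunisch and Majava proposed to choose the regularization parameter for $L^1$-fitting with $H_0^1$-regularization where the weighted regularization term grows fastest. We determine which parameter this rule selects as the number $n$ of pixels grows. We assume a fixed nonzero $C^{1,1}$-image with zero boundary values and slightly more than $H^2$-regularity. The noise is independent, with median zero and a common positive Lipschitz density near zero, and needs no moments. The search grid is geometric, slowly refined, and does not start too low. In dimension one, the selected parameter is asymptotically $(3/4)^{2/5}$ times the best one. In dimension two, it is too large by the factor $(\frac23\log n)^{1/3}$, which depends neither on the image nor on the noise. In dimension three, it is too large by a factor of order $n^{4/63}$. In each case, an explicit correction attains the smallest possible mean square error up to a factor $1+o(1)$.

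*AMS Subject Classifications:* 68U10, 65J20, 62G08.

*Keywords:* Denoising, non-smooth fitting, heuristic parameter choice, asymptotic optimality.

## 1. Introduction

A smooth image $z^*$, observed as $z=z^*+\eta$ with noise $\eta$ that may contain outliers, can be restored by solving

$$\min_{u\in H_0^1(\Omega)}\int_\Omega\Big[\frac\beta2|\nabla u|^2+|u-z|\Big]dx. \tag{1}$$

Kärkkäinen, Kunisch and Majava [10] developed an active-set method for the discretized problem. They also suggested a choice of $\beta$ that uses no information on the noise. With $u_\beta$ denoting the solution, one evaluates $r(\beta)=\frac\beta2\int|\nabla u_\beta|^2dx$ on a grid of parameters and takes the value $\beta^*$ with the largest forward difference quotient. We call this the *slope rule*. In most experiments of [10], $\beta^*$ was close to the parameter $\beta_m$ that minimizes the root mean square error $e(\beta)$.

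It is not evident why the slope of $r$ should be related to the error. In this paper, we ask what the rule estimates. For $n$ pixels in dimension $d$, the asymptotic answer is as follows.

| $d$ | $\beta^*/\beta_m$ | $e(\beta^*)/e(\beta_m)$ |
|---|---|---|
| 1 | $(3/4)^{2/5}$ | $1.0031\ldots$ |
| 2 | $(\frac23\log n)^{1/3}$ | $3^{-1/2}(\frac23\log n)^{1/3}$ |
| 3 | of order $n^{4/63}$ | of order $n^{4/63}$ |

The assumptions are those of Sect. 2.2: a fixed smooth image, independent noise with median zero and a common density value there, and a suitable search grid. Under them, the rule misses the optimal rate for planar images, but by a universal factor. In consequence, $\beta^*/(\log(\beta^*/h^2))^{1/3}$, where $h$ is the mesh size, is asymptotically as good as the best of all $\beta>0$. Neither the noise density nor any derivative of the image has to be estimated.

To my knowledge, the slope rule has not been analyzed before. For linear methods and random noise, the asymptotics of other rules are well studied, including generalized cross-validation [12], [13], the L-curve [17] and quasi-optimality [2]. For $L^1$-fitting, a balancing principle was introduced in [4], and a posteriori error estimates for a rule based on the value function were derived in [8]. These works do not determine the ratio of the selected parameter to the best one. Optimality results for robust estimators are given in [11] for kernel smoothers and in [3] for unpenalized regression with a differentiable loss. They do not apply to (1).

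Our main tool is the approximation of $u_\beta$ by a linear smoother applied to the image plus the scaled signs of the noise. This idea goes back to Bahadur [1] for sample quantiles, and to Cox [5] and Oh, Nychka and Lee [14] for splines with a smooth loss. For non-smooth losses, Kalogridis [9] obtained convergence rates in one dimension by a reproducing kernel argument. That argument is unavailable for $H^1_0$ when $d\ge2$. Moreover, the rule examines a small variation of $r$, so we need an approximation in the energy norm, with a polynomially small relative error, uniformly in $\beta$. We derive it from the discrete maximum principle. Minimax rates for the linear smoother on grids can be found in [16].

Section 2 fixes the setting. In Sect. 3, we prove the linear approximation. In Sect. 4, we locate $\beta_m$ and $\beta^*$, correct the rule, and show that the lower end of the search grid must be restricted. In Sect. 5, the formulas are compared with the experiments reported in [10].

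## 2. Notations and Basic Formulations

### 2.1. Discrete Problems

Let $\Omega=(0,1)^d$ with $d\in\{1,2,3\}$, and let $h=1/m$ for an integer $m$. The $n=(m-1)^d$ points of $\Omega\cap h\mathbb Z^d$ are denoted by $x_i$. Let $A$ be the standard $(2d+1)$-point discretization of $-\Delta$ with zero boundary values. We write

$$\langle u,v\rangle=h^d\sum_iu_iv_i,\quad \|u\|^2=\langle u,u\rangle,\quad \|u\|_1=h^d\sum_i|u_i|,\quad E(u)=\langle Au,u\rangle,$$

and $\|\cdot\|_\infty$ for the maximum norm. In all three norms, $A$ is bounded by $4d/h^2$. Inequalities between vectors are componentwise.

The data are $z=g+\eta$ with $g_i=z^*(x_i)$. The $L^1$-formulation is

$$\min_u\ \frac\beta2E(u)+\|u-z\|_1. \tag{2}$$

For $d=2$, this is the discretization of [10]. In the $L^2$-formulation, which we treat in parallel, the last term is replaced by $\|u-z\|^2$. In either case, $u_\beta$ denotes the unique minimizer, and

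$$r(\beta)=\frac\beta2E(u_\beta),\qquad e(\beta)=\|u_\beta-g\|.$$

The minimizer depends continuously on $\beta$. Adding the minimality inequalities for two parameters shows that $E(u_\beta)$ is nonincreasing. We also use the elementary bounds

$$2\|Ag\|\,\|u-g\|\ge E(g)-E(u),\qquad \|u-g\|^2\ge\frac{h^2}{4d}\Big(\frac12E(u)-E(g)\Big). \tag{3}$$

### 2.2. The Rule and the Assumptions

**Algorithm 1: Slope Rule** [10]

Step $1^o$ Compute $u_{\beta_j}$ for given parameters $\beta_0<\dots<\beta_J$.

Step $2^o$ Return $\beta^*=\beta_j$, where $j<J$ is any maximizer of

$$D_j=\frac{r(\beta_{j+1})-r(\beta_j)}{\beta_{j+1}-\beta_j}.$$

The monotonicity of $E(u_\beta)$ gives

$$2D_j\le E(u_{\beta_{j+1}})\le E(u_{\beta_j}). \tag{4}$$

Unless stated otherwise, the following assumptions are in force.

**(A1)** The image $z^*\in C^{1,1}(\bar\Omega)$ is not identically zero and vanishes on $\partial\Omega$. Moreover, $\Delta z^*\in H^\rho(\Omega)$ for some $\rho\in(0,\frac12)$. We set $B=\int_\Omega|\Delta z^*|^2dx>0$.

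**(A2)** For the $L^1$-formulation, the $\eta_i$ are independent, and there are constants $\kappa,C_0>0$ such that

$$|\mathbb E\operatorname{sign}(t-\eta_i)-\kappa t|\le C_0t^2\quad\text{for all }t\in\mathbb R\text{ and all }i.$$

We then set $\tau=1/\kappa$ and $\xi=\tau\operatorname{sign}\eta$. For the $L^2$-formulation, the $\eta_i$ are independent centered Gaussians with fixed variance $\sigma^2>0$, and we set $\kappa=2$, $\tau=\sigma$, $\xi=\eta$.

**(A3)** The grid is $\beta_j=\beta_0(1+\theta)^j$, with $h^a\le\beta_0\le h$ for a fixed $a<2$, and $\beta_J\ge h^{1/4}$. As $h\to0$, we have $\theta\to0$ and $\log(1/\theta)=o(\log(1/h))$.

By (A1), $\|Ag\|_\infty$ and $E(g)$ are bounded. The $L^1$-condition in (A2) holds with $\kappa=2f(0)$ if the $\eta_i$ have median zero and, near zero, a common positive Lipschitz density $f$. Cauchy noise is an example, and so is Gaussian noise mixed with independent outliers from a centered uniform distribution. In both formulations, the $\xi_i$ are independent, centered and sub-Gaussian with variance $\tau^2$. In (A3), one may take $\theta=(\log n)^{-2}$, and $\beta_J$ may be arbitrarily large.

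We fix $a'$ with $\max\{a,1.9\}<a'<2$ and put

$$\alpha=\beta/\kappa,\qquad S_\alpha=(I+\alpha A)^{-1},\qquad \mathcal I=[\alpha_-,\alpha_+]=[h^{a'},h^{1/3}],\qquad L=\log(1/h).$$

Throughout, $h$ is sufficiently small. The positive constants $c,C$ may change from line to line, but do not depend on $h$ or $\alpha$. *With high probability* means with probability at least $1-Ch^2$. By the Borel–Cantelli lemma, such statements hold almost surely for all large $m$.

## 3. Linearization of the $L^1$-Problem

For the $L^2$-formulation, $u_{\kappa\alpha}=S_\alpha(g+\xi)$ exactly. We show next that this remains approximately true for (2).

### 3.1. Auxiliary Estimates

Let $p_t(l)$, $l\in\mathbb Z$, be the transition probabilities of the random walk that jumps to each neighbor at rate one. They are symmetric and unimodal in $l$. The function

$$p(t)=p_t(0)=\frac1\pi\int_0^\pi e^{-4t\sin^2(x/2)}dx$$

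satisfies the classical estimates

$$p(t)\le\min\{1,Ct^{-1/2}\},\qquad |p(t)-(4\pi t)^{-1/2}|\le Ct^{-3/2}. \tag{5}$$

We write $\nu(\gamma)=(h^2/\gamma)^{d/4}$ and measure distances between nodes in the maximum norm.

**Lemma 3.1:** *For $h^2\le\gamma\le1$, the matrix $S_\gamma$ has nonnegative entries and row sums at most one. For all $\zeta\in\mathbb R^n$ and $R>0$,*

*(i) $\|S_\alpha\zeta\|_\infty\le\|S_\gamma\zeta\|_\infty$ if $\alpha\ge\gamma$;*

*(ii) $\sum_jS_\gamma(i,j)^2\le C\nu(\gamma)^2$ and $S_\gamma(i,j)\le C\nu(\gamma)^{4/3}$;*

*(iii) $|(S_\gamma\zeta)_i-(S_\gamma\zeta)_j|\le C\gamma^{-1/2}|x_i-x_j|\,\|\zeta\|_\infty$;*

*(iv) $\sum_{j:\,|x_j-x_i|>R\sqrt\gamma}S_\gamma(i,j)\le4d\,e^{-R/2}$.*

*Proof:* Put $\Lambda=\gamma/h^2$. On the whole lattice, the resolvent is convolution with the probability kernel

$$k(l)=\int_0^\infty e^{-t}\prod_{q=1}^dp_{\Lambda t}(l_q)\,dt,\qquad l\in\mathbb Z^d.$$

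The maximum principle gives $0\le S_\gamma(i,j)\le k((x_i-x_j)/h)$ for every $\gamma>0$, and hence the first assertion. Part (i) follows from the identity $S_\alpha=[\frac\gamma\alpha I+(1-\frac\gamma\alpha)S_\alpha]S_\gamma$.

For (ii), estimate (5) yields

$$\sum_lk(l)^2=\int_0^\infty te^{-t}p(\Lambda t)^d\,dt\le C\Lambda^{-d/2},\qquad \max_l k(l)=\int_0^\infty e^{-t}p(\Lambda t)^d\,dt\le C\Lambda^{-d/3}.$$

The last step uses $p(t)^d\le Ct^{-d/3}$ if $d\le2$, and the integrability of $p^3$ if $d=3$.

For (iii), extend $\zeta$ by odd reflection across the faces of $\Omega$, so that $S_\gamma\zeta=k*\zeta$. By unimodality, $\sum_l|p_t(l+1)-p_t(l)|=2p(t)$. A unit shift therefore changes $k$ by at most $C\Lambda^{-1/2}$ in $\ell^1$, and we sum along a lattice path.

For (iv), take $\vartheta=\pm1/(2\sqrt\Lambda)$. Then $\sum_lk(l)e^{\vartheta l_q}=(1-2\Lambda(\cosh\vartheta-1))^{-1}\le2$, and Markov's inequality applies. □

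Multiplying $z$ and $u$ by $\kappa$ turns (2) into the same problem with parameter $\alpha$ and with $\kappa=1$. We use this normalization in the next two proofs. Define the vectors $s=\operatorname{sign}\eta$ and $\chi(t)=\operatorname{sign}(t\mathbf 1-\eta)$. Then $\chi$ is nondecreasing in $t$, and $\chi(0)=-s$.

**Lemma 3.2:** *Let (A2) hold for the $L^1$-formulation with $\kappa=1$. With high probability, for all $\gamma\in[h^2,1]$ and $|t|\le1$,*

$$\|S_\gamma s\|_\infty\le CL\nu(\gamma), \tag{6}$$

$$\|S_\gamma(\chi(t)+s-t\mathbf 1)\|_\infty\le C\big(t^2+L\nu(\gamma)|t|^{1/2}+L\nu(\gamma)^{4/3}\big), \tag{7}$$

$$\|\chi(t)-\chi(-t)\|_1\le C(|t|+Lh^{d/2}). \tag{8}$$

*Proof:* For fixed $t$, the variables $\chi(t)_j+s_j$ are independent, of one sign, bounded by $2$, and have mean $t+O(t^2)$. Their variances are thus at most $C|t|$. By Lemma 3.1(ii) and Bernstein's inequality, (7) holds in a fixed component with probability at least $1-h^{10}$. Hoeffding's inequality gives (6) and (8) in the same way. We take a union bound over all components, all $\gamma=2^lh^2\le1$ with $l\ge0$, and all $t\in h^2\mathbb Z\cap[-1,1]$.

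Lemma 3.1(i) covers the remaining $\gamma$. The remaining $t$ are covered by the monotonicity of $\chi$ and the positivity of $S_\gamma$. This costs $C(h^2+L\nu(\gamma)h)$ in (7) and $Ch^2$ in (8). Both terms are absorbed, because $\nu(\gamma)\ge h^{d/2}\ge h^{3/2}$. □

### 3.2. Uniform Approximation

The first step of the next proof uses a constant barrier with a corrector, an idea familiar from homogenization [6].

**Theorem 3.1:** *Let (A1) and (A2) hold for the $L^1$-formulation. With high probability, for all $\alpha\in\mathcal I$, the difference $v=u_{\kappa\alpha}-S_\alpha(g+\xi)$ satisfies*

$$\|v\|_\infty^2+\alpha E(v)\le h^c\big(\alpha^2+\nu(\alpha)^2\big). \tag{9}$$

*Moreover, $\|u_{\kappa\alpha}-g\|_\infty\le CL(\alpha+\nu(\alpha))$.*

*Proof:* Let $\kappa=1$, and work on the event of Lemma 3.2. This event is invariant under $\eta\mapsto-\eta$, so it suffices to prove the componentwise estimates from above. Put $y=u_\alpha-g$ and $\delta=L(\alpha+\nu(\alpha))$. Then $h^{d/2}L\le\delta\le h^c$ on $\mathcal I$. The optimality conditions for (2) are

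$$\alpha Ay+\lambda+\alpha Ag=0,\qquad \lambda_i\in\partial|\cdot|(y_i-\eta_i). \tag{10}$$

By monotonicity of the subdifferential, $y_i>t$ implies $\lambda_i\ge\chi(t)_i$, and $y_i<t$ implies $\lambda_i\le\chi(t)_i$.

*Step 1: A maximum norm bound.* For $0<t\le1$, let $\varphi=S_\alpha(\chi(t)-t\mathbf 1+\alpha Ag)$. By (6) and (7), $\|\varphi\|_\infty\le C_1(t^2+\delta)$, with $C_1$ independent of $t$. We choose $t=3C_1\delta$, so that $\|\varphi\|_\infty<t$. The vector $\psi=2t\mathbf 1-\varphi$ then has entries in $(t,3t)$. Since $A\mathbf 1\ge0$,

$$\alpha A\psi+\chi(t)+\alpha Ag\ge t\mathbf 1+\varphi>0.$$

Suppose that $y-\psi$ has a positive maximum at $i$. Then $(Ay)_i\ge(A\psi)_i$ and $\lambda_i\ge\chi(t)_i$, which contradicts (10). With $T=9C_1\delta$, we conclude that

$$\|y\|_\infty<T,\qquad \chi(-T)\le\lambda\le\chi(T). \tag{11}$$

This proves the last assertion of the theorem.

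*Step 2: Local oscillation.* Let $\varepsilon=\delta^{1/21}$, $\gamma_1=\varepsilon^4\alpha$ and $\gamma_2=\varepsilon^6\alpha$. Since $d\le3$,

$$L\nu(\gamma_1)\le\varepsilon^{-3}\delta,\qquad L\nu(\gamma_2)\le\varepsilon^{-9/2}\delta\le1.$$

In particular, $\gamma_2\ge h^2$. From (6), (7), (11) and the positivity of $S_{\gamma_1}$, we get $\|S_{\gamma_1}\lambda\|_\infty\le C\varepsilon^{-3}\delta$. By (10),

$$y-S_{\gamma_1}y=\gamma_1S_{\gamma_1}Ay=-\varepsilon^4S_{\gamma_1}(\lambda+\alpha Ag),$$

so $\|y-S_{\gamma_1}y\|_\infty\le C\varepsilon\delta$. Applying Lemma 3.1(iii) to $S_{\gamma_1}y$, we obtain

$$|y_j-y_i|<\omega:=CL\varepsilon\delta\qquad\text{whenever }|x_j-x_i|\le20L\sqrt{\gamma_2}. \tag{12}$$

*Step 3: Averaging the multiplier.* Fix $i$ and put $t=y_i+\omega$, so that $|t|\le C\delta$. For the nodes $j$ in (12), we have $t-2\omega<y_j<t$, and therefore

$$\lambda_j+s_j-y_j\le\chi(t)_j+s_j-t+2\omega.$$

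At the other nodes, this inequality fails by at most $4$. By Lemma 3.1(iv), their total weight in row $i$ of $S_{\gamma_2}$ is at most $Ch^{10}$. Since (7) holds simultaneously for all $t$, we may apply it to the present one. Together with the symmetric lower bound, this gives

$$\|S_{\gamma_2}(\lambda+s-y)\|_\infty\le C\big(\delta^2+\varepsilon^{-9/2}\delta^{3/2}+\varepsilon^{-6}\delta^{4/3}+\omega+h^{10}\big)\le CL\varepsilon\delta.$$

By (10), $v=y-S_\alpha(s-\alpha Ag)$ solves

$$(I+\alpha A)v=y-\lambda-s. \tag{13}$$

Lemma 3.1(i) now yields $\|v\|_\infty\le CL\varepsilon\delta$.

*Step 4: The energy.* Both $\lambda$ and $-s$ lie between $\chi(-T)$ and $\chi(T)$. Hence $\|\lambda+s\|_1\le C\delta$ by (8). Testing (13) with $v$ gives

$$\alpha E(v)\le(\|y\|_1+\|\lambda+s\|_1)\|v\|_\infty\le CL\varepsilon\delta^2.$$

Since $\varepsilon$ is bounded by a positive power of $h$, it absorbs all powers of $L$, and (9) follows. □

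## 4. Choice of the Regularization Parameter

From now on, both formulations are treated together.

### 4.1. Expansion of the Error and of the Regularization Term

We first compute the contribution of the image.

**Lemma 4.1:** *For $j=1,2$, we have $\langle S_\alpha^jAg,Ag\rangle=B+O(h^c)$, uniformly on $\mathcal I$.*

*Proof:* Expand $z^*=\sum_k\hat z_k\phi_k$, where $\phi_k(x)=2^{d/2}\prod_q\sin(\pi k_qx_q)$. The coefficients of $-\Delta z^*$ are $f_k=\pi^2|k|^2\hat z_k$. Since $\Delta z^*\in H^\rho$ with $\rho<\frac12$, we have $\sum|k|^{2\rho}f_k^2<\infty$. As $d\le3$, the series for $z^*$ converges absolutely.

The nodal vectors of $\phi_k$, $k\in\mathcal K=\{1,\dots,m-1\}^d$, form an orthonormal eigenbasis of $A$. The eigenvalues are $\mu_k=4h^{-2}\sum_q\sin^2(\pi k_qh/2)$. Every other $\phi_l$ coincides on the grid with zero or with $\pm\phi_k$ for one $k\in\mathcal K$. Let $\mathcal A_k$ be the set of those $l\notin\mathcal K$ that belong to $k$. Their components satisfy $l_q\equiv\pm k_q\pmod{2m}$, so

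$$\sum_{l\in\mathcal A_k}|l|^{-4-2\rho}\le Ch^{4+2\rho}.$$

The coefficients of $g$ are $\hat g_k=\hat z_k+\sum_{l\in\mathcal A_k}\pm\hat z_l$. By the Cauchy–Schwarz inequality, $\sum_{\mathcal K}\mu_k^2(\hat g_k-\hat z_k)^2\le Ch^{2\rho}$. Since also $|\mu_k-\pi^2|k|^2|\le C|k|^2(h|k|)^\rho$, we obtain

$$\sum_{k\in\mathcal K}(\mu_k\hat g_k-f_k)^2+\sum_{k\notin\mathcal K}f_k^2\le Ch^{2\rho}.$$

It remains to use $\sum f_k^2=B$ and $0\le1-(1+\alpha\mu_k)^{-j}\le C(\alpha|k|^2)^\rho$. □

The noise enters through two functions. The first is

$$V(\alpha)=v_d\,h^d\alpha^{-d/2},\qquad v_1=\frac14,\quad v_2=\frac1{4\pi},\quad v_3=\frac1{8\pi}.$$

With $\ell(\alpha)=\log(32\alpha/h^2)$ and $W=\int_0^\infty p(t)^3dt=0.2527\ldots$, the second is

$$N(\alpha)=\begin{cases}h/(4\sqrt\alpha),&d=1,\\ h^2(\ell(\alpha)-1)/(4\pi\alpha),&d=2,\\ Wh^2/\alpha,&d=3.\end{cases}$$

On $\mathcal I$, we have $N\ge cV$ and $N\ge ch^2/\alpha$.

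**Lemma 4.2:** *Uniformly on $\mathcal I$,*

$$h^d\operatorname{tr}S_\alpha^2=V(\alpha)(1+O(h^c)),\qquad h^d\operatorname{tr}(S_\alpha-S_\alpha^2)=N(\alpha)(1+O(h^c)).$$

*Proof:* Let $\Lambda=\alpha/h^2\ge h^{a'-2}$ and $\tilde p(t)=h\sum_{k=1}^{m-1}e^{-4t\sin^2(\pi kh/2)}$. For $j=1,2$,

$$h^d\operatorname{tr}S_\alpha^j=\int_0^\infty t^{j-1}e^{-t}\tilde p(\Lambda t)^d\,dt.$$

Comparison of the monotone sum with its integral gives $p-h\le\tilde p\le p$. By (5), replacing $\tilde p$ with $p$ therefore causes an error of at most

$$ChL\Lambda^{-(d-1)/2}=CL\sqrt\alpha\,\Lambda^{-d/2}=O(h^cV).$$

Let $M_j$ denote the integral after this replacement.

By (5), $|p(t)^d-(4\pi t)^{-d/2}|\le Ct^{-d/2-1/4}$. For $j>d/2$, this yields

$$M_j=\Gamma(j-d/2)(4\pi\Lambda)^{-d/2}(1+O(\Lambda^{-1/4})).$$

For $d=3$, we have $M_1=\Lambda^{-1}\int_0^\infty e^{-t/\Lambda}p(t)^3dt=W/\Lambda+O(\Lambda^{-3/2})$.

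For $d=2$, the classical formula for the square lattice Green's function (see [7]) reads

$$M_1=\frac{2\,\mathbf K(k)}{\pi(1+4\Lambda)},\qquad k=\frac{4\Lambda}{1+4\Lambda},$$

where $\mathbf K$ is the complete elliptic integral of the first kind. With $k'^2=1-k^2$, one has $\mathbf K(k)=\log(4/k')(1+O(k'^2))$. Hence $M_1=(4\pi\Lambda)^{-1}\log(32\Lambda)(1+O(\Lambda^{-1}))$. The assertions follow by evaluating $M_2$ and $M_1-M_2$. □

We define

$$R(\alpha)=\alpha\big(E(g)-E(u_{\kappa\alpha})\big).$$

This is $-2r/\kappa$ plus a linear function, so the slope rule minimizes the difference quotient of $R$.

**Proposition 4.1:** *Under (A1) and (A2), with high probability and uniformly on $\mathcal I$,*

$$e(\kappa\alpha)^2=\big(B\alpha^2+\tau^2V(\alpha)\big)(1+O(h^c)), \tag{14}$$

$$R(\alpha)=2B\alpha^2-\tau^2N(\alpha)+O\big(h^c(\alpha^2+N(\alpha))\big). \tag{15}$$

*Proof:* Write $S=S_\alpha$ and $w=S(g+\xi)-g=S\xi-\alpha SAg$. Using $\alpha AS=I-S$, we find

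$$\|w\|^2=\alpha^2\langle S^2Ag,Ag\rangle-2\alpha\langle S^2Ag,\xi\rangle+\langle S^2\xi,\xi\rangle,$$

$$\alpha(E(g)-E(g+w))=\alpha^2\langle(S+S^2)Ag,Ag\rangle-2\alpha\langle S^2Ag,\xi\rangle-\langle(S-S^2)\xi,\xi\rangle.$$

Let $Q$ be $S^2$ or $S-S^2$. Its eigenvalues lie in $[0,1]$, and $\operatorname{tr}Q\ge c\alpha^{-d/2}\ge ch^{-1/6}$ by Lemma 4.2. For such a matrix, the Hanson–Wright inequality [15] gives

$$\mathbb P\big(|\xi^TQ\xi-\tau^2\operatorname{tr}Q|>t\operatorname{tr}Q\big)\le2\exp(-ct^2\operatorname{tr}Q),\qquad0<t\le1.$$

We take $t=h^{1/24}$. Furthermore, $|\langle S^2Ag,\xi\rangle|\le Lh^{d/2}$ except with probability $2e^{-cL^2}$.

With high probability, these bounds hold on an $h^{10}$-net of $\mathcal I$, and $\|\xi\|\le C$. They extend to all of $\mathcal I$, because $\|dS_\alpha/d\alpha\|\le Ch^{-2}$ and $V\ge ch^3$. The mixed terms are negligible, since $\alpha Lh^{d/2}\le CL\alpha^{d/4}(\alpha^2+V)$. Lemmas 4.1 and 4.2 now give (14) and (15) with $g+w$ in place of $u_{\kappa\alpha}$. This settles the $L^2$-formulation.

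For the $L^1$-formulation, $u_{\kappa\alpha}=g+w+v$ with $v$ as in (9). Since $V=v_d\nu^2$, (14) follows at once. For (15), we have

$$\alpha|E(u_{\kappa\alpha})-E(g+w)|\le2\alpha\|Ag\|\,\|v\|+2\sqrt{\alpha E(w)}\sqrt{\alpha E(v)}+\alpha E(v).$$

Here $\alpha E(w)\le2\alpha^2\|Ag\|^2+2\langle(S-S^2)\xi,\xi\rangle\le C(\alpha^2+N)$. By (9), the right-hand side is $O(h^c(\alpha^2+N))$. □

**Remark 4.1:** The proposition explains both the success and the defect of the rule. The image enters (14) and (15) through the same number $B$. The noise enters through $V$ and $N$, which agree only for $d=1$.

### 4.2. The Best Parameter

We put

$$\alpha_m=\Big(\frac{d\,v_d\,\tau^2h^d}{4B}\Big)^{2/(d+4)}.$$

**Theorem 4.1:** *Under (A1) and (A2), with high probability, $e$ attains its minimum over $(0,\infty)$, and every minimizer $\beta_m$ satisfies*

$$\beta_m=\kappa\alpha_m(1+O(h^c)),\qquad e(\beta_m)^2=(1+4/d)B\alpha_m^2(1+O(h^c)). \tag{16}$$

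*Moreover, uniformly for $t\alpha_m\in\mathcal I$,*

$$\frac{e(t\kappa\alpha_m)^2}{e(\beta_m)^2}=\frac{d\,t^2+4t^{-d/2}}{d+4}\,(1+O(h^c)). \tag{17}$$

*Proof:* At $\alpha=t\alpha_m$, the main term of (14) equals $B\alpha_m^2(t^2+\frac4dt^{-d/2})$. The bracket is uniformly convex in $\log t$, with its minimum at $t=1$. This proves the assertions for the minimum over $\kappa\mathcal I$, which is $O(\alpha_m)=O(h^{2/5})$. It remains to exclude the other parameters.

For $\alpha\ge\alpha_+$, monotonicity and (15) give

$$E(g)-E(u_{\kappa\alpha})\ge R(\alpha_+)/\alpha_+\ge Bh^{1/3}, \tag{18}$$

because $N(\alpha_+)=o(\alpha_+^2)$. By the first bound in (3), $e(\kappa\alpha)\ge ch^{1/3}$.

For $\alpha\le\alpha_-$, we have similarly $E(u_{\kappa\alpha})\ge-R(\alpha_-)/\alpha_-\ge ch^{2-2a'}$. By the second bound in (3), $e(\kappa\alpha)\ge ch^{2-a'}\ge ch^{1/10}$. Both lower bounds are of larger order than $h^{2/5}$. □

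### 4.3. The Parameter Selected by the Rule

We can now answer the question of Sect. 1.

**Theorem 4.2:** *Under (A1)–(A3), for either formulation and with high probability, the output of Algorithm 1 satisfies the following as $h\to0$.*

*(i) If $d=1$, then*

$$\frac{\beta^*}{\beta_m}=\Big(\frac34\Big)^{2/5}(1+O(\theta)),\qquad \frac{e(\beta^*)^2}{e(\beta_m)^2}\to\frac{19}{20}\Big(\frac43\Big)^{1/5}.$$

*(ii) If $d=2$, then*

$$\Big(\frac{\beta^*}{\beta_m}\Big)^3=\Big(\log\frac{32\beta^*}{\kappa h^2}-\frac52\Big)(1+O(\theta)). \tag{19}$$

*In particular, $\beta^*/\beta_m\sim(\frac23\log n)^{1/3}$ and $e(\beta^*)/e(\beta_m)\sim3^{-1/2}(\frac23\log n)^{1/3}$.*

*(iii) If $d=3$, then*

$$\beta^*=\kappa\Big(\frac{W\tau^2h^2}{2B}\Big)^{1/3}(1+O(\theta)).$$

*Both $\beta^*/\beta_m$ and $e(\beta^*)/e(\beta_m)$ lie between $cn^{4/63}$ and $Cn^{4/63}$.*

*Proof:* The derivative of the main term of (15) is $\Phi(\alpha)=4B\alpha+\tau^2P(\alpha)$, where $P=-N'$. For $d=1,2,3$, respectively,

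$$P(\alpha)=\frac h{8\alpha^{3/2}},\qquad\frac{h^2(\ell(\alpha)-2)}{4\pi\alpha^2},\qquad\frac{Wh^2}{\alpha^2}.$$

On $\mathcal I$, $\ell$ is of order $L$, and $\Phi$ is of order $\alpha+N(\alpha)/\alpha$. Let $\mathcal D=\alpha\,d/d\alpha$. In the three cases, $\mathcal D^2P/P$ equals $9/4$, $4(\ell-3)/(\ell-2)$ and $4$. Hence

$$\Phi\le\mathcal D^2\Phi\le4\Phi\quad\text{on }\mathcal I.$$

Since $\mathcal D\Phi$ is negative at $\alpha_-$ and positive at $\alpha_+$, it has exactly one zero $\alpha_\circ$ in $\mathcal I$. For $d=1,2,3$, respectively, this zero satisfies

$$\alpha_\circ^{5/2}=\frac34\alpha_m^{5/2},\qquad\alpha_\circ^3=\Big(\ell(\alpha_\circ)-\frac52\Big)\alpha_m^3,\qquad\alpha_\circ^3=\frac{W\tau^2h^2}{2B}. \tag{20}$$

In all cases, $ch^{2/3}\le\alpha_\circ\le Ch^{2/5}$ and $\Phi(\alpha_\circ)\le C\alpha_\circ$. Integration of the differential inequalities gives

$$\cosh x\le\frac{\Phi(\alpha_\circ e^x)}{\Phi(\alpha_\circ)}\le\cosh2x\qquad\text{for }\alpha_\circ e^x\in\mathcal I. \tag{21}$$

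Let $\alpha_j=\beta_j/\kappa$. By (A3), $\alpha_0\ge\alpha_-$. Algorithm 1 minimizes

$$G_j=E(g)-2D_j=\frac{R(\alpha_{j+1})-R(\alpha_j)}{\theta\alpha_j}.$$

If $\alpha_{j+1}>\alpha_+$, then $G_j\ge Bh^{1/3}$ by (4) and (18). If $\alpha_{j+1}\le\alpha_+$, then (15) and the mean value theorem provide $\bar\alpha_j\in(\alpha_j,\alpha_{j+1})$ with

$$G_j=\Phi(\bar\alpha_j)\big(1+O(h^c/\theta)\big)=\Phi(\bar\alpha_j)\big(1+O(\theta^2)\big).$$

Here we used $h^c\le\theta^3$, which follows from (A3).

One of the grid intervals contains $\alpha_\circ$. For it, (21) gives $G_j\le\Phi(\alpha_\circ)(1+C\theta^2)=o(h^{1/3})$. Every minimizing index therefore satisfies $\alpha_{j+1}\le\alpha_+$ and

$$\cosh\log(\bar\alpha_j/\alpha_\circ)\le1+C\theta^2.$$

Consequently,

$$\beta^*=\kappa\alpha_\circ(1+O(\theta)). \tag{22}$$

All assertions now follow from (16), (17), (20) and (22). For $d=2$, we use that $\alpha_\circ=h^{2/3+o(1)}$, whence $\ell(\alpha_\circ)\sim\frac43L\sim\frac23\log n$. For $d=3$, the ratio $\alpha_\circ/\alpha_m$ is a constant multiple of $h^{2/3-6/7}\sim n^{4/63}$. □

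### 4.4. Correction of the Rule

The unknown quantity $\tau^2/B$ can be eliminated between (16) and (20). This leads to the following method.

**Algorithm 2: Corrected Slope Rule**

Step $1^o$ Compute $\beta^*$ by Algorithm 1.

Step $2^o$ Return

$$\hat\beta=\begin{cases}(4/3)^{2/5}\beta^*,&d=1,\\ \beta^*\big(\log(\beta^*/h^2)\big)^{-1/3},&d=2,\\ \big(3h\,\hat\kappa^{1/2}(\beta^*)^3/(16\pi W)\big)^{2/7},&d=3.\end{cases}$$

Only the last case needs $\hat\kappa$. We take $\hat\kappa=2$ for the $L^2$-formulation. For the $L^1$-formulation, we take

$$\hat\kappa=\frac{\#\{i:|(u_{\beta^*}-z)_i|\le h^{1/3}\}}{nh^{1/3}}.$$

**Theorem 4.3:** *Under (A1)–(A3), for either formulation and almost surely as $h\to0$,*

$$\frac{\hat\beta}{\beta_m}\to1,\qquad\frac{e(\hat\beta)}{\min_{\beta>0}e(\beta)}\to1.$$

*Proof:* By (16) and (17), it suffices to prove the first limit. For $d\le2$, it follows from Theorem 4.2. For $d=3$, the definition of $\alpha_m$ and (20) give

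$$\alpha_m^{7/2}=\frac{3\tau^2h^3}{32\pi B}=\frac{3h\,\alpha_\circ^3}{16\pi W}.$$

In view of (22), it remains to show that $\hat\kappa\to\kappa$ in the $L^1$-case.

By Theorem 3.1, $\|u_{\beta^*}-g\|_\infty\le CLh^{2/3}\le h^{1/2}$. The count defining $\hat\kappa$ thus lies between the numbers of indices with $|\eta_i|\le h^{1/3}\mp h^{1/2}$. By (A2), $\mathbb P(|\eta_i|\le t)=\kappa t+O(t^2)$. By Hoeffding's inequality, with high probability both numbers differ from their means by at most $L\sqrt n=o(nh^{1/3})$. Hence both equal $\kappa nh^{1/3}(1+o(1))$. □

### 4.5. The Search Interval

It was observed in [10] that the outcome depends on the search region. Theorem 4.2 shows that raising the upper end does no harm. At the lower end, the bound $2$ on the exponent in (A3) cannot be increased.

**Proposition 4.2:** *Let (A1) hold, and let the noise be independent and centered Gaussian with fixed variance $\sigma^2>0$. Let the grid be as in (A3), except that $\beta_0=o(h^2)$. Then, for either formulation, $e(\beta^*)\ge c$ with high probability.*

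*Proof:* By Gaussian concentration, $h^2E(z)\le C$ and $h^2\|Az\|_1\ge c$ with high probability. Comparison with $u=z$ shows that both $r(\beta)$ and the fitting term at $u_\beta$ are at most $C\beta/h^2$. In particular, $r(\beta_0)=o(1)$.

If $\beta\le c_1h^2$ with a sufficiently small constant $c_1$, then $\|u_\beta-z\|_1$ is so small that $h^2\|Au_\beta\|_1\ge c/2$. It follows that

$$E(u_\beta)\ge\frac{h^2}{4d}\|Au_\beta\|^2\ge ch^{-2}.$$

The grid contains a point $\beta_k\in[c_1h^2/2,c_1h^2]$, and there $r(\beta_k)\ge c$. Therefore

$$\max_jD_j\ge\frac{r(\beta_k)-r(\beta_0)}{\beta_k-\beta_0}\ge ch^{-2}.$$

By (4), $E(u_{\beta^*})\ge ch^{-2}$, and (3) completes the proof. □

## 5. Comparison with Numerical Experiments

Finally, we evaluate the leading terms of our formulas for Example 4.1 of [10], where $d=2$ and

$$z^*(x,y)=\sin(2\pi x)\sin(2\pi y)\big(\sin(\pi y)+(x-\tfrac12)_+\big).$$

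The first factor vanishes at the kink, so (A1) holds. Direct integration gives

$$B=\tfrac{307}{24}\pi^4+\tfrac{128}{15}\pi^3+3\pi^2\approx1540.2.$$

Table 1 compares (16) and (22) with Tables 3 and 4 of [10] for Gaussian noise. No constant has been fitted, and no new simulations were made. The comparison is only an illustration, since the theorems are asymptotic and the grid of [10] is coarse. Its step is $10^{-4}$ below $10^{-3}$, and $10^{-3}$ above.

**Table 1.** Predicted / reported values for $h=2^{-\bar m}$ and $\sigma=0.1$

| | $\bar m$ | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| $L^2$ | $10^4\beta_m$ | 8.0 / 9 | 5.0 / 5 | 3.2 / 3 | 2.0 / 2 |
| | $10^4\beta^*$ | 9.3 / 8 | 7.0 / 7 | 4.9 / 5 | 3.3 / 3 |
| | $10^2e(\beta_m)$ | 2.7 / 2.6 | 1.7 / 1.8 | 1.1 / 1.1 | 0.68 / 0.67 |
| $L^1$ | $10^3\beta_m$ | 3.7 / 4 | 2.3 / 2 | 1.5 / 2 | 0.92 / 0.9 |
| | $10^3\beta^*$ | 4.5 / 0.2 | 3.3 / 4 | 2.3 / 2 | 1.6 / 1 |
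| | $10^2e(\beta_m)$ | 3.1 / 2.9 | 2.0 / 2.0 | 1.2 / 1.3 | 0.79 / 0.81 |

The formulas bear on three observations made in [10].

*Good performance of the rule:* At these sizes, (20) predicts ratios $\beta^*/\beta_m$ of only about $1.2$ to $1.7$. By (17), the corresponding loss in the error is below 17 percent. The divergence in Theorem 4.2(ii) is too slow to stand out on such a grid.

*The one failure:* For the $L^1$-formulation and $\bar m=6$, the reported value is $\beta^*=2\cdot10^{-4}$, whereas $h^2\approx2.4\cdot10^{-4}$. This is the only mesh for which the search interval reaches below $h^2$, which is consistent with Proposition 4.2.

*The ratio four:* The best parameters of the two formulations were found to differ by a factor of about four, where two had been expected. For Gaussian noise, the $L^1$-formulation has $\kappa=\sqrt{2/\pi}/\sigma$. For $d=2$, Theorem 4.1 therefore gives

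$$\frac{\beta_m(L^1)}{\beta_m(L^2)}\to\frac{(2/\pi)^{1/6}}{2\sigma}.$$

This equals $4.64$ for $\sigma=0.1$. The observed ratio thus reflects the noise level of the experiment and is not a constant of the method.

All constants above rely on (A1) and on a spatially constant $\kappa$. Images that are merely in $H_0^1$, and the line-shaped and ball-shaped clusters of outliers also tested in [10], are not covered by our results.

## References

[1] Bahadur, R. R.: A note on quantiles in large samples. Ann. Math. Statist. *37*, 577–580 (1966).

[2] Bauer, F., Reiß, M.: Regularization independent of the noise level: an analysis of quasi-optimality. Inverse Problems *24*, 055009 (2008).

[3] Bellec, P. C., Koriyama, T.: Error estimation and adaptive tuning for unregularized robust M-estimator. arXiv:2312.13257.

[4] Clason, C., Jin, B., Kunisch, K.: A semismooth Newton method for $L^1$ data fitting with automatic choice of regularization parameters and noise calibration. SIAM J. Imaging Sci. *3*, 199–231 (2010).

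[5] Cox, D. D.: Asymptotics for M-type smoothing splines. Ann. Statist. *11*, 530–551 (1983).

[6] Evans, L. C.: The perturbed test function method for viscosity solutions of nonlinear PDE. Proc. Roy. Soc. Edinburgh Sect. A *111*, 359–375 (1989).

[7] Guttmann, A. J.: Lattice Green's functions in all dimensions. J. Phys. A *43*, 305205 (2010).

[8] Ito, K., Jin, B., Takeuchi, T.: A regularization parameter for nonsmooth Tikhonov regularization. SIAM J. Sci. Comput. *33*, 1415–1438 (2011).

[9] Kalogridis, I.: Asymptotics for M-type smoothing splines with non-smooth objective functions. arXiv:2002.04898.

[10] Kärkkäinen, T., Kunisch, K., Majava, K.: Denoising of smooth images using $L^1$-fitting. Computing *74*, 353–376 (2005).

[11] Leung, D. H.-Y.: Cross-validation in nonparametric regression with outliers. Ann. Statist. *33*, 2291–2310 (2005).

[12] Li, K.-C.: Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. *14*, 1101–1112 (1986).

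[13] Lukas, M. A.: Comparisons of parameter choice methods for regularization with discrete noisy data. Inverse Problems *14*, 161–184 (1998).

[14] Oh, H.-S., Nychka, D. W., Lee, T. C. M.: The role of pseudo data for robust smoothing with application to wavelet regression. Biometrika *94*, 893–904 (2007).

[15] Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. *18*, no. 82 (2013).

[16] Sadhanala, V., Wang, Y.-X., Tibshirani, R. J.: Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400.

[17] Vogel, C. R.: Non-convergence of the L-curve regularization parameter selection method. Inverse Problems *12*, 535–547 (1996).
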